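# Sharp Variance Limits on Preemption for Peak Age of Information under Increasing and Unimodal Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far preemption can reduce the average peak age of information (PAoI) in a bufferless system with Poisson arrivals. The service time has unit mean, variance at most $\nu\le 1$, and an increasing or unimodal hazard rate. For a single source of rate $\lambda$, every elapsed-service-time-aware rule has average PAoI at least
$$1/\lambda+\min\{1+\sqrt{1-\nu},\,1/\theta(\nu)\},$$
where $\theta(\nu)$ is the rate of the capped exponential distribution with mean $1$ and variance $\nu$. For every $\nu$, the bound is tight as $\lambda\to\infty$. We also settle the numerical observation of Moltafet, Akar, Ulukus, Codreanu and Yates that probabilistic preemption lowers the PAoI only when the variance exceeds roughly $1/3$. Variance above $1/3$ is sufficient, whereas the sharp necessary condition under these hazard shapes is variance above $3-4\ln 2\approx0.227$. Both critical values, and the largest possible gain, are derived for the sum PAoI of any number of self-preemptive sources. For a single source with an increasing hazard rate, we also give a lower bound on the average age of information. As $\lambda\to\infty$, it is tight for $\nu\le0.227$ and $\nu\ge0.416$, and within $3.5\%$ in between.

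**Index Terms:** Age of information, coefficient of variation, hazard rate, lower bounds, peak age of information, preemption.

## I. Introduction

The age of information (AoI) is the time since the freshest update held by a monitor was generated [2]. The peak AoI (PAoI) is its value just before a delivery [3]. Replacing an update in service by a new arrival makes the delivered information fresher, but it discards completed work. The balance between these effects depends on the variability of the service time.

### A. Background and Related Work

The work in [4] compares preemptive and non-preemptive service under gamma service times, and [5] analyzes preemption with a fixed probability. The works in [6] and [1] let this probability depend on the elapsed service time. They derive the average AoI and PAoI for one source and for several sources, respectively. The work in [7] evaluates multi-threshold policies, and [8] derives optimality equations for general causal policies. In [9], a fixed cutoff is shown to minimize the PAoI of a generate-at-will source. These works evaluate or optimize policies for a given service-time distribution.

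Bounds that hold across distributions have been studied for restart, where the objective is the mean completion time. Deterministic cutoffs are optimal there [10], [11], and slow Poisson restart helps when the coefficient of variation exceeds one [11]. Our Lemma 1 and the expansion that proves Theorem 2(b) adapt these two facts. The work in [12] bounds the benefit of restart through the harmonic mean and the mode. It also shows that the mean and variance alone give no lower bound.

The method of comparing a distribution with piecewise exponential ones by counting crossings is due to Barlow and Marshall [13], who treat monotone hazard rates. We apply it to age metrics and to unimodal hazard rates.

### B. Motivation and Contributions

The study in [1] tunes probabilistic preemption (PP) and threshold-based preemption (TP) for fifteen distributions. At arrival rate $5$, it reports PAoI reductions of at most $9.9\%$ for increasing failure rate (IFR) distributions, and it finds the largest advantage of TP for unimodal hazard rates. In both groups, PP lowers the PAoI only when the squared coefficient of variation $\mathrm{CV}^2$ exceeds roughly $1/3$. The explanation of these patterns is left open in [1, Sec. IV-C].

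We ask how large the gains can be over *all* distributions with these hazard shapes and *all* rules in the model of [1]. Our contributions are as follows.

- For one source and $\mathrm{CV}^2\le\nu\le1$, we find in closed form the infimum of the average PAoI over distributions and arrival rates, both for general rules and for PP.
- For any number of sources, we find the value of $\mathrm{CV}^2$ above which PP always helps the sum PAoI. We also find the smaller value below which it never helps under these hazard shapes. Both values are sharp.
- We separate the two hazard shapes at low variability. For one source and $\nu\to0$, the largest PAoI reduction is asymptotic to $\nu/2$ mean service times for unimodal hazard rates, but only to $\sqrt\nu\,e^{-1/\sqrt\nu}$ for IFR distributions.
- For one source with IFR service, we bound the average AoI. The bound is sharp except in an intermediate range of $\nu$, where a gap of at most $3.5\%$ remains.

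### C. Organization

Section II gives the model and the main results, which are proved in Section III. Section IV compares the bounds with the gains reported in [1], and Section V concludes. Two elementary inequalities are proved in the appendices.

## II. System Model and Main Results

We use the model of [1]. A bufferless server is shared by $C$ independent Poisson sources with rates $\lambda_1,\dots,\lambda_C$. The service times of source $c$ are i.i.d. copies of a variable $S_c$ with positive mean and finite variance. We omit the index $c$ when discussing one source, and we write $F$ for its cdf, $\bar F=1-F$ and $\Lambda=-\ln\bar F$.

Let $\mathcal U$ be the class of distributions for which some $t_0\in[0,\infty]$ has the following properties.

- If $t_0>0$, then $\Lambda$ is finite and convex on $[0,t_0)$, with $\Lambda(0)=0$.
- On $[t_0,\infty)$, the function $\Lambda$ is either concave or identically infinite.

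Thus the hazard rate rises until $t_0$ and falls afterwards, and an atom is allowed at $t_0$. The IFR distributions are those for which $t_0$ can be chosen with no mass beyond it. The class $\mathcal U$ contains all fifteen distributions of [1].

### A. Packet Management Policy

An arrival that finds the server idle enters service. An arrival that finds an update of its own source with elapsed service time $x$ replaces it with probability $p_c(x)$. All other arrivals are lost. We call the measurable function $p_c$ a *rule*.

The non-preemptive (NP), fully preemptive (FP) and PP rules are the constants $0$, $1$ and $\alpha\in[0,1]$, respectively. The TP rule with threshold $t$ is $\mathbf 1\{x>t\}$.

### B. AoI and PAoI

A rule gives each update a timer $R\in(0,\infty]$, independent of $S$, with $\Pr(R>x)=\exp(-\lambda\int_0^xp)$. The update is delivered if $S\le R$. Define
$$
\varepsilon=\Pr(S\le R),\quad
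\beta=\frac{\mathbb E[\min(S,R)]}{\varepsilon},\quad
u=\mathbb E[S\mid S\le R],\quad
n=\frac{\mathbb E[\min(S,R)^2]}{2\varepsilon}. \tag{1}
$$
A service episode runs from an entry into the idle server to the next delivery. It consists of a geometric number of attempts, so it has mean $\beta$ and second moment $2k$, where $k=n+\beta(\beta-u)$. In this notation, [1, Theorems 1 and 2] give
$$
\mathbb E[\Phi_c]=u_c+\frac{1+\sum_j\lambda_j\beta_j}{\lambda_c} \tag{2}
$$
for the average PAoI and, when $C=1$,
$$
\mathbb E[\Delta]=u+\frac1\lambda+\frac{\lambda k}{1+\lambda\beta} \tag{3}
$$
for the average AoI. The renewal argument behind these formulas also applies when $F$ has atoms, because $\Pr(S=R)=0$.

Summing (2) over the sources gives
$$
\sum_c\mathbb E[\Phi_c]=\sum_c\Big(\frac1{\lambda_c}+\kappa_c\beta_c+u_c\Big),\qquad
\kappa_c=\sum_j\frac{\lambda_c}{\lambda_j}\ge1. \tag{4}
$$
Each rule affects only its own term. We therefore fix one source and choose the time unit so that $\mathbb E[S]=1$, which makes $\mathrm{CV}^2=\mathrm{Var}(S)$.

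Since NP has $\beta=u=1$, switching this source from NP to another rule lowers the sum PAoI by the *gain*
$$
\Gamma=\kappa+1-\kappa\beta-u. \tag{5}
$$
The weight $\kappa$ equals $1$ for a single source and $C$ for equal rates. It does not change when all rates are multiplied by a common factor.

### C. Summary of the Main Results

For $0<x\le1$, define
$$
\psi(x)=2x-x^2+2(1-x)\ln(1-x)=\sum_{j\ge3}\frac{2x^j}{j(j-1)},\qquad \gamma(x)=\frac{\psi(x)}{x^2}. \tag{6}
$$
The function $\gamma$ is convex and increases from $0$ to $1$. Let $\theta(\nu)$ be its inverse.

**Theorem 1 (Average PAoI).** *Let $C=1$, $F\in\mathcal U$, $\mathbb E[S]=1$ and $\mathrm{CV}^2\le\nu$, where $0<\nu\le1$. The following hold for every $\lambda$.*

*(a) Every rule satisfies*
$$\mathbb E[\Phi]\ge\frac1\lambda+\min\Big\{1+\sqrt{1-\nu},\ \frac1{\theta(\nu)}\Big\}.$$

*(b) Every PP rule satisfies*
$$\mathbb E[\Phi]\ge\frac1\lambda+\min\Big\{2,\ \frac1{\theta(\nu)}\Big\}.$$

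*For each $\nu$, both bounds are approached as $\lambda\to\infty$ by suitable distributions and rules. TP rules suffice in (a), and IFR distributions suffice in (b).*

The two terms in (a) are equal when $(1-\gamma(\theta))/(1-\theta)=(1-\theta)/\theta^2$. The left side increases in $\theta$ and the right side decreases. There is therefore a single crossover, at $\nu^*\approx0.251$, above which both bounds equal $1/\lambda+1/\theta(\nu)$.

**Theorem 2 (Critical variability).** *For any $C$, consider a source of weight $\kappa$, and let*
$$
\nu_-=\frac{\kappa^2+2\kappa-2(\kappa+1)\ln(\kappa+1)}{\kappa^2},\qquad \nu_+=\frac{\kappa}{\kappa+2}.
$$

*(a) If $F\in\mathcal U$ and $\mathrm{CV}^2\le\nu_-$, no PP rule has positive gain. For each $\nu\in(\nu_-,1]$, there is an IFR distribution with $\mathrm{CV}^2=\nu$ for which FP has positive gain once all rates are scaled up sufficiently.*

*(b) If $\mathrm{CV}^2>\nu_+$, PP with sufficiently small $\alpha>0$ has positive gain, whatever the hazard shape and the rates. There is an IFR distribution with $\mathrm{CV}^2=\nu_+$ for which every rule has zero gain.*

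For one source, $(\nu_-,\nu_+)=(3-4\ln2,\,1/3)$. For two sources of equal rate, $(\nu_-,\nu_+)\approx(0.352,\,0.5)$.

**Theorem 3 (Largest gain).** *Fix $\kappa\ge1$ and $0<\nu\le1$. With $s=\big(\eta+(y-1+e^{-y})/\kappa\big)^{-1}$, define*
$$
g_\kappa(\nu)=\sup\Big\{s\big[e^{-y}-(\kappa+1)(1-\eta)\big]:\ y\ge0,\ 0<\eta\le1,\ s^2\psi(\eta)\le\nu\Big\},
$$
$$
h_\kappa(\nu)=\sup_{0<P<1}\frac{1-P}{P}\Big[(P+\kappa)\sqrt{\frac{\nu}{1-P^2}}-\kappa\Big].
$$
*Consider the supremum of $\Gamma$ over rules, common scalings of the rates, and distributions with $\mathrm{CV}^2\le\nu$. It equals $g_\kappa(\nu)$ for the IFR class and $\max\{g_\kappa(\nu),h_\kappa(\nu)\}$ for $\mathcal U$. Moreover, $h_1(\nu)=1-\sqrt{1-\nu}$, and*
$$g_\kappa(\nu)\sim\sqrt\nu\,e^{\kappa-1-\kappa/\sqrt\nu}\quad\text{as }\nu\to0.$$

**Theorem 4 (Average AoI).** *Let $C=1$, and let $F$ be IFR with $\mathbb E[S]=1$ and $\mathrm{CV}^2\le\nu$, where $0<\nu\le1$. Put $\theta=\theta(\nu)$. For every $\lambda$ and every rule,*
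$$
\mathbb E[\Delta]\ge
\begin{cases}
3/2, & \theta\le1/2,\\[2pt]
\sqrt{\dfrac{2}{1-\theta}}-\dfrac{\theta}{2(1-\theta)}, & 1/2<\theta<\sqrt3-1,\\[8pt]
1/\theta, & \theta\ge\sqrt3-1.
\end{cases}
$$
*The breakpoints are $\nu=3-4\ln 2$ and $\nu\approx0.4151$. In the first and third ranges, the bound is the infimum over distributions, rules and rates. In the second, the infimum is at most $1.035$ times the bound.*

**Remark 1.** Both assumptions on $F$ in Theorem 1 are needed. If $S$ has an atom at zero, FP drives the PAoI to zero as $\lambda\to\infty$. A two-point distribution can have such an atom and arbitrarily small variance, as noted in [12]. A mixture of such an atom and an exponential distribution lies in $\mathcal U$ and can have any $\mathrm{CV}^2>1$.

## III. Derivation of the Bounds

### A. Step 1: From Rules to Cutoffs

For $t\in(0,\infty]$ with $F(t)>0$, the *cutoff* $t$ is the constant timer $R=t$. Its values of $\beta$, $u$ and $n$ are defined by (1).

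**Lemma 1.** *Let $A_1,A_2,A_3\ge0$. If $A_1\beta+A_2u+A_3n\ge v$ holds for every cutoff, it holds for every rule. Conversely, the values $(\beta,u,n)$ of the cutoff $t$ are the limits of those of TP with threshold $t$ as $\lambda\to\infty$.*

**Proof:** Multiplying the hypothesis by $F(t)$ gives
$$
A_1\mathbb E[\min(S,t)]+A_2\mathbb E[S\mathbf 1\{S\le t\}]+\tfrac12A_3\mathbb E[\min(S,t)^2]\ge vF(t).
$$
This also holds when $F(t)=0$. Averaging over $t=R$ proves the first claim.

The TP timer is $t$ plus an exponential variable of rate $\lambda$. The second claim thus follows from right continuity and dominated convergence. ∎

A cutoff with $F(t)=1$ is equivalent to NP. It remains to study cutoffs with $0<F(t)<1$.

### B. Step 2: Reduction of the Service-Time Distribution

Let $E$ be exponential with mean $1$. For $0\le d<1$ and $0<\eta\le1$, put
$$
X_{d,\eta}=d+s\min\{E,\,-\ln(1-\eta)\},\qquad s=\frac{1-d}{\eta}. \tag{7}
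$$
This variable is IFR. Its mean is $d+s\eta=1$, and its variance is $s^2\psi(\eta)=(1-d)^2\gamma(\eta)$.

Let $\chi(P)=P+(1-P)\ln(1-P)$. By direct integration, a cutoff with delivery probability $P<\eta$ has
$$
\beta=s+\frac dP,\qquad u=d+\frac{s\chi(P)}P,\qquad 2n=P\beta^2+\frac{s^2\psi(P)}P. \tag{8}
$$

The variable $X_{0,\theta}$ is the capped exponential of rate $\theta$. Under FP, its cap contributes only terms that are exponentially small in $\lambda$. Up to these terms, $\beta=1/\theta$, $u=1/(\theta+\lambda)$ and $n=u/\theta$. Hence
$$
(\beta,u,n)\to(1/\theta,0,0)\quad\text{as }\lambda\to\infty. \tag{9}
$$

The following lemma reduces the whole class $\mathcal U$ to two tractable cases.

**Lemma 2.** *Let $F\in\mathcal U$ have mean $1$, let $0<F(t)<1$, and let $\mu=\mathbb E[S-t\mid S>t]$. At least one of the following holds.*

*(i) Some $X_{d,\eta}$ has variance at most $\mathrm{Var}(S)$ and, at the cutoff $t$, has delivery probability $P=F(t)<\eta$, the same $\beta$ and $u$ as $S$, and no larger $n$.*

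*(ii) $\mathrm{Var}(S\mid S>t)\ge\mu^2$.*

*If $F$ is IFR, then (i) holds.*

**Proof:** Say that a function $f$ has pattern $(+,-)$ on an interval if it is nonnegative before some point $x_0$ and nonpositive after it. If also $\int f=0$, then
$$
\int xf(x)\,dx=\int(x-x_0)f(x)\,dx\le0. \tag{10}
$$
Let $z=\bar F(t)$. For $r>0$ and $x\ge t$, define
$$
D_r(x)=\Lambda(x)-\Lambda(t)-r(x-t).
$$
This function has the sign of $ze^{-r(x-t)}-\bar F(x)$. If $D_{1/\mu}$ has pattern $(+,-)$, then (10) gives $\mathbb E[(S-t)^2\mid S>t]\ge2\mu^2$, which is (ii). This covers $t\ge t_0$, because $D_{1/\mu}$ is then concave and vanishes at $t$. From now on, let $t<t_0$.

*The interval $[0,t]$.* For $0\le d<t$, let $s=(t-d)/\Lambda(t)$ and $\bar G(x)=e^{-(x-d)^+/s}$, so that $\bar G(t)=z$. For $d=0$, convexity of $\Lambda$ gives $\bar G\le\bar F$ on $[0,t]$. As $d\to t$, we have $\int_0^t\bar G\to t>\int_0^t\bar F$. We may therefore choose $d$ with $\int_0^t\bar G=\int_0^t\bar F$.

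The function $D(x)=\Lambda(x)-(x-d)^+/s$ is nonnegative on $[0,d]$, convex on $[d,t]$, and zero at $t$. Hence $\{x\in[d,t]:D(x)\le0\}$ is an interval ending at $t$. It has positive length, since otherwise the two integrals would differ. It follows that $\bar G-\bar F$ has pattern $(+,-)$ on $[0,t]$ and that $\Lambda'(t-)\ge1/s$.

*The interval $[t,\infty)$.* Let $r\le1/s$. Then $D_r$ is nondecreasing up to and including $t_0$, and it is concave or infinite afterwards. So $D_r$ has pattern $(+,-)$. If $\mu>s$, taking $r=1/\mu$ gives (ii).

If $\mu\le s$, continue $\bar G(x)=ze^{-(x-t)/s}$ until its integral from $t$ equals $z\mu$, and set it to zero afterwards. Then $\bar G-\bar F$ has pattern $(+,-)$ and zero integral on $[t,\infty)$.

The resulting $G$ has mean $1$ and is of the form (7), with its cap beyond $t$. The values of $\beta$ and $u$ depend only on $t$, $z$ and $\int_0^t\bar F$, so they are preserved. Applying (10) on $[0,t]$ compares the values of $n$. Applying it on both intervals compares the variances. This proves (i).

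Finally, for IFR distributions we have $t<t_0$ and $D_{1/s}\ge0$, so $\mu\le s$. ∎

### C. Step 3: The Largest Gain

**Proof of Theorem 3:** By Lemma 1, it suffices to maximize the gain over cutoffs. We treat the two cases of Lemma 2 in turn.

*Case (i).* Let $y\ge0$ solve $y-1+e^{-y}=\kappa d/s$. Since $d+s\eta=1$, the value of $s$ agrees with the one in the theorem.

The convex function $\chi$ has slope $y$ at $P_0=1-e^{-y}$, and its tangent there gives $\chi(P)\ge yP-\kappa d/s$. By (8),
$$
\kappa\beta+u\ \ge\ \kappa s+d+sy\ =\ \kappa+1-s\big[e^{-y}-(\kappa+1)(1-\eta)\big]. \tag{11}
$$
Hence $\Gamma\le g_\kappa(\nu)$.

Conversely, suppose that the bracket in (11) is positive. Then $P_0<\eta$, and the cutoff $d+sy$ applied to $X_{d,\eta}$ gives equality. When $y=0$, equality is reached in the limit (9). Positive brackets are feasible for every $\nu$, by taking $\eta=1$ and $y$ large. Thus $g_\kappa(\nu)$ is the supremum for the IFR class.

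*Case (ii).* Let $P=F(t)$. Let $L=t+\mu-u$ be the difference between the conditional means of $S$ above and below $t$. Since $u\le t$, we have $L\ge\mu$. Conditioning on $\{S\le t\}$ gives
$$
u=1-(1-P)L,\qquad \beta=\frac{1-(1-P)\mu}P,\qquad \nu\ge(1-P)(PL^2+\mu^2).
$$
Therefore $\Gamma=\frac{1-P}{P}(PL+\kappa\mu-\kappa)$. Using $\kappa\ge1$ and $\mu\le L$, and then the Cauchy–Schwarz inequality,
$$
\frac{PL+\kappa\mu}{P+\kappa}\le\frac{PL+\mu}{P+1}\le\sqrt{\frac{PL^2+\mu^2}{P+1}}\le\sqrt{\frac{\nu}{1-P^2}}.
$$
Hence $\Gamma\le h_\kappa(\nu)$.

Conversely, let $\mu=\sqrt{\nu/(1-P^2)}$ and $t=1-(1-P)\mu>0$. Define
$$
Y_P=\begin{cases}t&\text{with probability }P,\\ t+\mu E&\text{with probability }1-P.\end{cases} \tag{12}
$$
This distribution belongs to $\mathcal U$, with $t_0=t$, and it has mean $1$ and variance $\nu$. At the cutoff $t$, all the inequalities above are equalities.

*The value of $h_1$.* For $\kappa=1$, the objective is $1-\big(1-\sqrt{\nu(1-P^2)}\big)/P$. We have $P\sqrt{1-\nu}+\sqrt{\nu(1-P^2)}\le1$, with equality at $P=\sqrt{1-\nu}$. This gives $h_1(\nu)=1-\sqrt{1-\nu}$, where for $\nu=1$ we let $P\to0$.

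*The asymptotics of $g_\kappa$.* A positive objective requires $1-\eta<e^{-y}/2$. Then $\psi(\eta)\ge\psi(1/2)$, so $s=O(\sqrt\nu)$. Since
$$y=\kappa(1/s-\eta)+1-e^{-y},$$
the quantities $e^{-y}$, $1-\eta$ and $1-\psi(\eta)$ are all $o(\nu)$, uniformly over such points.

The variance constraint now gives $1/s\ge1/\sqrt\nu-o(1)$, and hence $y\ge\kappa/\sqrt\nu-\kappa+1-o(1)$. The objective is at most $se^{-y}$, which yields the upper estimate. The choice $\eta=1$, $s=\sqrt\nu$ matches it. ∎

For a single source, the remaining optimization can be eliminated.

**Lemma 3.** *Let $\kappa=1$, and let $v$ be the right side of (11). If $s^2\psi(\eta)\le\nu\le1$, then $v\ge\min\{1+\sqrt{1-\nu},\,1/\theta(\nu)\}$.*

**Proof:** See Appendix A. ∎

**Proof of Theorem 1(a):** By (2), $\mathbb E[\Phi]=1/\lambda+2-\Gamma$. The bound follows from Theorem 3 and Lemma 3. The value $1+\sqrt{1-\nu}$ is approached by TP applied to (12). By (9), the value $1/\theta(\nu)$ is approached by FP applied to $X_{0,\theta(\nu)}$. ∎

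**Remark 2.** The atoms in (7) and (12) are not essential. Replace each atom by a stretch of very high hazard rate, and rescale to unit mean. This preserves the hazard shape, and it changes the variance and, at fixed $\lambda$, the quantities (1) by arbitrarily little. The bounds of Theorem 1 are continuous in $\nu$, so they remain sharp among distributions with a density.

### D. Step 4: Probabilistic Preemption

The PP timer is exponential. This allows a direct comparison with the capped exponential of the same mean and variance.

**Lemma 4.** *Let $F\in\mathcal U$ have mean $1$ and variance $\gamma(\theta)$, where $0<\theta\le1-e^{-\kappa}$. Then every PP rule satisfies $\kappa\beta+u\ge v$, where $v=\min\{\kappa+1,\kappa/\theta\}$.*

**Proof:** The case $\alpha=0$ is immediate, so let $r=\alpha\lambda>0$. From (1),
$$
\varepsilon\beta=\int_0^\infty e^{-rx}\bar F(x)\,dx,\qquad \varepsilon=1-r\varepsilon\beta,\qquad \varepsilon u=\int_0^\infty(1-rx)e^{-rx}\bar F(x)\,dx.
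$$
Consequently,
$$
\varepsilon(\kappa\beta+u-v)=\int_0^\infty w\bar F-v,\qquad w(x)=e^{-rx}\big[\kappa+1+r(v-x)\big]. \tag{13}
$$

Let $G$ be the distribution of $X_{0,\theta}$, whose cap is $T=-\ln(1-\theta)/\theta$. Under $G$, cutoffs below $T$ have $\beta=1/\theta$, and all other cutoffs have $\beta=u=1$. Lemma 1 and (13) therefore give $\int w\bar G\ge v$. It remains to show that $\int w(\bar F-\bar G)\ge0$.

We first check that $T\le v$. The hypothesis on $\theta$ gives $T\le\kappa/\theta$. If $v=\kappa+1$, then $\theta\le\kappa/(\kappa+1)$, so $T\le1/(1-\theta)\le\kappa+1$.

Next, the set $\{x:\Lambda(x)>\theta x\}$ is an interval. By convexity, its part below $t_0$ is either empty or extends up to $t_0$. In the latter case the set also contains $t_0$, if $t_0$ is finite. Its part in $[t_0,\infty)$ is an interval because $\Lambda$ is concave or infinite there.

Since $\bar G=0$ beyond $T$, the difference $\bar F-\bar G$ is thus nonpositive on some $(x_1,x_2)\subset[0,T]$ and nonnegative outside $[x_1,x_2]$. We may assume $x_1<x_2$, since otherwise the equal means force $F=G$.

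Differentiation shows that $w$ is convex and decreasing on $[0,x^*]$ and increasing afterwards, where $x^*=v+(\kappa+2)/r>T$. Let $\ell$ be the affine function that agrees with $w$ at $x_1$ and $x_2$. By convexity, $w-\ell$ is nonpositive on $[x_1,x_2]$ and nonnegative on the rest of $[0,x^*]$. It stays nonnegative beyond $x^*$, where $w$ increases and $\ell$ decreases.

The first two moments of $F$ and $G$ agree, so $\int\ell(\bar F-\bar G)=0$. Hence
$$
\int w(\bar F-\bar G)=\int(w-\ell)(\bar F-\bar G)\ge0. \qquad ∎
$$

Deterministic service has $\beta\ge1=u$ under every rule, so we may assume positive variance below.

**Proof of Theorem 1(b):** The bound is nonincreasing in $\nu$, so we may take $\nu=\mathrm{Var}(S)$ and $\theta=\theta(\nu)$. If $\theta\le1-1/e$, apply Lemma 4.

Otherwise $\theta^2\ge1-\theta$. Together with $\gamma(\theta)\le\theta$, this gives $1-\nu\ge1-\theta\ge(1/\theta-1)^2$. Part (a) then yields $\mathbb E[\Phi]\ge1/\lambda+1/\theta$.

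Sharpness follows from NP and from (9). ∎

**Proof of Theorem 2:** (a) Substitution in (6) gives $\nu_-=\gamma(\kappa/(\kappa+1))$. Since $\kappa/(\kappa+1)\le1-e^{-\kappa}$, Lemma 4 applies whenever $\mathrm{CV}^2\le\nu_-$, and it gives $\Gamma\le0$.

For $\nu>\nu_-$, apply FP to $X_{0,\theta(\nu)}$. By (9), its gain tends to $\kappa+1-\kappa/\theta(\nu)>0$.

(b) Let $\nu=\mathrm{Var}(S)$. As $r=\alpha\lambda\to0$, the integrals preceding (13) give $\beta=1+\frac{1-\nu}2r+o(r)$ and $u=1-\nu r+o(r)$. Thus
$$\Gamma=\tfrac12\big[(\kappa+2)\nu-\kappa\big]r+o(r),$$
which proves the first claim.

For the second claim, take $\bar F(x)=(1-x/(\kappa+1))^\kappa$ on $[0,\kappa+1]$. This distribution is IFR, with mean $1$ and variance $\nu_+$. Its density $f$ satisfies $\kappa\bar F(x)+xf(x)=(\kappa+1)f(x)$. Integrating against $\Pr(R>x)$ gives $\kappa\beta+u=\kappa+1$ for every rule. ∎

For one source, the last distribution is uniform on $[0,2]$. The value $1/3$ observed in [1] is thus the variance of a distribution under which all rules have the same PAoI.

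### E. Step 5: Average AoI

The average AoI is not linear in $(\beta,u,n)$. To apply Lemma 1, we first establish a linear constraint.

**Lemma 5.** *Let $F$ be IFR with mean $1$ and variance at most $\gamma(\theta)$, where $1/2\le\theta\le1$. With $V=1/\theta$, every rule satisfies $\beta+2(V-1)n\ge V$.*

**Proof:** See Appendix B. ∎

**Proof of Theorem 4:** Let $\pi(x)=\Pr(\min(S,R)>x)$, and let $q$ be the hazard rate. The ratio $n/\beta$ is the mean of the distribution proportional to $\pi(x)\,dx$. The value $u$ is the mean of the distribution proportional to $q(x)\pi(x)\,dx$, plus a possible atom at the right end of the support. Since $q$ is nondecreasing, $n/\beta\le u$, that is, $k\le\beta^2$. By (3),
$$
\mathbb E[\Delta]=\beta+\frac n\beta+\frac1\lambda\Big(1-\frac{k}{\beta(\beta+1/\lambda)}\Big)\ge\beta+\frac n\beta .
$$
For $\theta=1$, Lemma 5 gives $\beta\ge1$, as required. For $1/2\le\theta<1$, it gives
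$$
\mathbb E[\Delta]\ge B(\theta):=\min_{b>0}\Big\{b+\frac{(1-\theta b)^+}{2(1-\theta)b}\Big\}.
$$
The minimizer is $b=\min\{(2(1-\theta))^{-1/2},1/\theta\}$, which yields the stated expressions. For $\theta<1/2$, the bound $B(1/2)=3/2$ applies.

As $\lambda\to\infty$, deterministic service under NP approaches $3/2$. By (9), $X_{0,\theta}$ under FP approaches $1/\theta$. The infimum is therefore at most $\min\{3/2,1/\theta\}$.

It remains to bound the gap in the second range. The function $B$ is nonincreasing, because its minimizer is at least $1$ and the objective is nonincreasing in $\theta$ for $b\ge1$. The substitution $b'=\theta b$ shows that $\theta B(\theta)$ is nondecreasing. Hence $\min\{3/2,1/\theta\}/B(\theta)$ is largest at $\theta=2/3$, where it equals $1.5/(\sqrt6-1)<1.035$. ∎

## IV. Numerical Results for the Single-Source Case

Table I lists percentage reductions in average PAoI relative to NP, at $\lambda=5$ and $\mathbb E[S]=1$. The PP and TP columns are taken from [1, Table I]. The next column evaluates (2), also at $\lambda=5$, for FP and the capped exponential with the same variance. The last column is the ceiling that Theorem 1(a) places on every rule and every distribution in $\mathcal U$ with that variance.

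**Table I.** Reported gains, attainable gains and ceilings, in percent.

| Service time in [1] | $\mathrm{CV}^2$ | Tuned PP | Tuned TP | $X_{0,\theta}$ with FP | Ceiling |
|---|---|---|---|---|---|
| Lognormal, $\sigma=0.5$ | 0.284 | 0.0 | 3.5 | 4.8 | 12.9 |
| Weibull, shape $1.5$ | 0.461 | 3.4 | 8.4 | 24.3 | 32.1 |
| Erlang-2 | 0.500 | 3.9 | 9.9 | 26.6 | 34.4 |
| Log-logistic, shape $3$ | 0.654 | 2.0 | 8.9 | 32.7 | 40.4 |
| Lognormal, $\sigma=0.75$ | 0.755 | 7.9 | 15.8 | 35.1 | 42.7 |

We make three observations.

- *Size of IFR gains.* The small gains in [1] are a property of the distributions chosen there. An IFR distribution with the mean and variance of Erlang-2 gains $26.6\%$ at the same arrival rate, and none gains more than about $34.4\%$.
- *The value $1/3$.* The first row exhibits an IFR distribution with $\mathrm{CV}^2<1/3$ for which an age-independent rule helps, already at $\lambda=5$.
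- *The benefit of the elapsed service time.* For $\mathrm{CV}^2\le3-4\ln2$, any gain within $\mathcal U$ requires a non-constant rule. For $\nu\ge\nu^*$, the extremal gain is approached by FP, although TP can still be better for a particular distribution.

## V. Conclusions

We determined the largest reduction in average PAoI that elapsed-service-time-aware self-preemption can achieve when the hazard rate is increasing or unimodal and $\mathrm{CV}^2\le\nu\le1$. For a single source, the extremal distributions are a capped exponential and an atom followed by an exponential tail. Under these hazard shapes, probabilistic preemption never helps a single source below $\mathrm{CV}^2=3-4\ln2$, and it always helps above $1/3$ when suitably tuned. Both values are sharp and have exact multi-source counterparts.

The bounds hold at every arrival rate, but we proved tightness only in the high-rate limit. The exact extremal values at a fixed rate remain open. So do the remaining $3.5\%$ gap in Theorem 4 and the corresponding AoI bound for unimodal hazard rates.

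## Appendix A: Proof of Lemma 3

The power series (6) has nonnegative coefficients, so $x\psi'(x)/\psi(x)$ is nondecreasing. At $x=1/2$, it equals $(\ln2-\frac12)/(\frac34-\ln2)>3.39$. Therefore
$$
\psi(x')\ge(x'/x)^{3.39}\,\psi(x)\qquad\text{for }\tfrac12\le x\le x'\le1. \tag{14}
$$

Put $z=e^{-y}$, $\rho=2y+z$ and $b=1-\eta$. Since $d/s=y-1+z$, equation (11) gives
$$
v=s\rho,\qquad 2-v=s(z-2b),\qquad v\ge s+d\ge1 .
$$
We may assume $v<2$, so that $b<z/2$. The product $\rho z$ is nonincreasing in $y$, because its derivative is $2z(1-y-z)\le0$.

**Case $y\ge7/8$.** We have $\psi(\eta)=1-b^2+2b\ln b$. Using $b<z/2$ and the inequality $b(\ln b+K)\ge-e^{-1-K}$, valid for all real $K$,
$$
\psi(\eta)+2\rho b\ \ge\ 1+2b\big(\ln b+\rho-z/4\big)\ \ge\ 1-2e^{-1-2y-3z/4}.
$$
The right side increases in $y$ and exceeds $0.906$ at $y=7/8$. At that point, $\rho z<0.904$. Hence $\psi(\eta)\ge\rho(z-2b)$ throughout this case.

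Multiplying by $s^2$ gives $\nu\ge v(2-v)$. Since $v\ge1$, we obtain $v\ge1+\sqrt{1-\nu}$.

**Case $y\le7/8$.** Put $\omega=1/v\in(1/2,1]$. From $\eta+d/s=1/s=\omega\rho$, we obtain
$$
\frac\eta\omega=\rho-\frac{d}{s\omega}\ge\rho-\frac{2d}{s}=2-z\ge1 .
$$
Let $J(y)=3.39\ln(2-z)-2\ln\rho$. Its derivative has the sign of $3.39\rho z-2(2-z)^2$, which decreases in $y$. So the minimum of $J$ on $[0,7/8]$ is at an endpoint. We have $J(0)=0$ and $J(7/8)>1.557-1.547>0$.

Hence $(2-z)^{3.39}\ge\rho^2$, and (14) gives
$$
\nu\ge s^2\psi(\eta)\ge s^2\rho^2\psi(\omega)=\gamma(\omega).
$$
Thus $\omega\le\theta(\nu)$, that is, $v\ge1/\theta(\nu)$. ∎

## Appendix B: Proof of Lemma 5

By Lemma 1, it suffices to consider cutoffs. If $F(t)=1$, then $\beta=1$ and $2n\ge1$, and the claim holds. Otherwise, Lemma 2(i) lets us assume (8), with $(1-d)^2\gamma(\eta)\le\gamma(\theta)$.

Put $z=1-P$. Since $s\ge1-d$,
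$$
\beta\ge1+dz/P\ge1. \tag{15}
$$
There is nothing to prove if $\beta\ge V$. Otherwise, let $\xi=(V-\beta)/(V-1)\in(0,1]$. We must show that $2n\ge\xi$.

**Case $s\le3/5$.** We have $P\beta=d+sP\ge1-sz>0$ and $\psi(P)=1-z^2+2z\ln z$. Let $K=(2s-1)/(2s^2)$, which is at most $5/18$ in this case. By (8),
$$
P(2n-1)\ \ge\ s^2\big[1+2z(\ln z-K)\big]\ \ge\ s^2\big(1-2e^{K-1}\big)>0 .
$$
Thus $2n>1\ge\xi$.

**Case $s>3/5$.** We first show that $\eta\le\theta(1-d)^{-3/2}$. This is clear if $\eta\le\theta$. Otherwise, (14) gives $\gamma(\eta)\ge(\eta/\theta)^{4/3}\gamma(\theta)$, and the claim follows from the variance constraint. Hence
$$
s=(1-d)/\eta\ \ge\ V(1-d)^{5/2}\ \ge\ V(1-\tfrac52d).
$$
By (8), it follows that $0<V-\beta\le(d/P)(\tfrac52VP-1)$. Eliminating $d/P$ by (15) and dividing by $V-1$ gives
$$\xi(1-P)\le(1-\xi)(\tfrac52VP-1).$$

Put $x=V(1-\xi)$ and $Q=\xi+\frac52x$. The last inequality says that $P\ge1/Q$, and the definition of $\xi$ gives $\beta=\xi+x$. Using $\psi(P)\ge P^3/3$ in (8),
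$$
2n-\xi\ \ge\ \frac{(\xi+x)^2}{Q}+\frac{3}{25Q^2}-\xi\ =\ \frac{\frac3{25}-x(\frac\xi2-x)Q}{Q^2}.
$$
This is positive if $x\ge\xi/2$. If $x<\xi/2$, then $\xi\le1$ gives
$$
x(\tfrac\xi2-x)Q\ \le\ x(\tfrac12-x)+\tfrac52x^2(\tfrac12-x)\ \le\ \tfrac1{16}+\tfrac5{108}<\tfrac3{25},
$$
so it is positive in that case too. ∎
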